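# Minimax Optimal Multi-Armed Bandits With Any Number of Costly Probes

Claude

*Autonomous unpublished manuscript*

***Abstract*— In a multi-armed bandit with costly probes, an agent can pay to see the current reward of an arm before it commits to pulling one of $K$ arms. For one probe per round, Elumar, Tekin, and Yağan proved a regret bound of $O(\sqrt{KT\log T}+K^2)$ over $T$ rounds. Later results allow several probes, but they lose logarithmic factors and, in general, a factor that grows with the total probing cost. We remove these losses. Our algorithm, MOSS-P, has regret at most $70\sqrt{KT}$ for any number of adaptive probes, any probing costs, and any reward distributions on $[0,1]$, without knowing $T$. For one probe the bound is $23\sqrt{KT}$. We prove a matching $\Omega(\sqrt{KT})$ lower bound for every probing cost when fewer than half of the arms can be probed. For discrete rewards, the same algorithm has logarithmic regret, and reference point errors do not contribute to the coefficient of $\log T$. Our analysis also closes the logarithmic gap for online Pandora's box.**

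***Index Terms*— Multi-armed bandits, probing, minimax regret, Pandora's box.**

## I. Introduction

In the stochastic multi-armed bandit problem, an agent repeatedly pulls one of $K$ arms with unknown reward distributions. Its performance is measured by its regret, the expected loss relative to an agent that knows the distributions. The worst-case regret over $T$ rounds is known up to a constant. The UCB algorithm [2] achieves $O(\sqrt{KT\log T})$, the MOSS algorithm [3] achieves $O(\sqrt{KT})$, and the latter rate cannot be improved [4].

Elumar, Tekin, and Yağan [1] extended this model by letting the agent pay a cost $c$ to see the reward of one arm before pulling. Their UCBP algorithm satisfies [1, Theorem 3]

$$R_T\le 8(\sqrt6+\sqrt3)\sqrt{KT\log T}+\frac{2\pi^2K^2}{3}+K. \tag{1}$$

They also proposed a multiple-probe algorithm for Bernoulli rewards and left its analysis open. Subsequent work on learning stochastic optimization problems [5]–[8] allows many observations per round, but all of these bounds exceed $\sqrt{KT}$ by logarithmic factors. The general ones also scale with the range of the net reward.

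In this paper, we show that probing increases the worst-case regret by at most an absolute constant factor. This holds however many probes are allowed and whatever they cost, although the benchmark is the best fully adaptive probing policy.

### A. Applications

Several probes per round are common in practice. A transmitter may measure a few channels, spending energy on each measurement, and then use either a measured or an unmeasured channel [9]. An employer may interview several candidates or hire one directly. In both cases the useful number of probes depends on the unknown distributions, so a guarantee that does not depend on this number is desirable.

### B. Contributions

1) **MOSS-P Algorithm:** We give an algorithm that plans with the empirical distributions and credits itself a bonus for every observation. The bonus does not depend on the horizon, the costs, or the number of probes.

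2) **Gap-Independent Upper Bound:** We prove $R_T\le70\sqrt{KT}$ for all $K$ and $T$ (Theorem 5). In the setting of [1] we prove $R_T\le 23\sqrt{KT}$, which is smaller than (1) for every $K$ and every $T\ge2$.

3) **Gap-Dependent Upper Bound:** For finitely supported rewards, we prove logarithmic regret for any number of probes (Theorem 6). For one probe, this reduces the leading constant of [1, Theorem 4] and removes its logarithmic reference point term.

4) **Lower Bound:** We show that the rate $\sqrt{KT}$ is optimal separately for each cost and each probe budget below $K/2$ (Theorem 7).

5) **Extension to Constrained Probing:** The upper bound also holds under general restrictions on probing. In particular, online Pandora's box has minimax regret $\Theta(\sqrt{KT})$ (§V).

## II. Problem Statement

This section defines the model and the regret. Table I collects the main notation. Logarithms are natural, and $x_+=\max(x,0)$.

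**TABLE I: Notations**

| Symbol | Meaning |
|---|---|
| $m$, $c_i$ | Probe budget per round, cost of probing arm $i$ |
| $\mu_i$, $G_i(z)$ | Mean and tail probability $\mathbb P(r_i>z)$ of arm $i$ |
| $\nu(\sigma)$, $\Delta(\sigma)$ | Value and gap of policy $\sigma$ |
| $q_i(\sigma)$ | Probability that $\sigma$ observes arm $i$ |
| $o(t)$ | Set of arms observed in round $t$ |
| $N_i(t)$ | Number of observations of arm $i$ before round $t$ |
| $C_i(t)$ | Confidence radius of arm $i$ in round $t$ |

### A. Multi-Armed Bandit Model With Multiple Probes

In each round, arm $i\in[K]$ has a hidden reward $r_i$ drawn from an unknown distribution $\Gamma_i$ on $[0,1]$. Rewards are independent across arms and rounds. The costs $c_i\ge0$ and the budget $m\in[K]$ are known.

Within a round, the *state* is $(S,y)$, where $S$ is the set of probed arms and $y$ is their largest reward. The initial state is $(\emptyset,0)$. There are three kinds of moves.

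- *Probe* an arm $i\notin S$, provided $|S|<m$. The agent pays $c_i$, observes $r_i$, and moves to $(S\cup\{i\},\max(y,r_i))$.
- *Pull blindly* an arm $j\notin S$. The agent observes and receives $r_j$, and the round ends.
- *Stop*. The agent pulls the best probed arm and receives $y$, and the round ends.

Pulling a probed arm other than the best one is never useful. We allow stopping at $S=\emptyset$ for notational convenience. This does not change the optimal value, and our algorithm never does it in this model.

A *policy* $\sigma$ is a measurable deterministic rule that chooses each move from the rewards seen so far in the round. Its value $\nu(\sigma)$ is its expected reward minus its expected probing cost. Let $\nu^*=\max_\sigma\nu(\sigma)\in[0,1]$, which is attained by backward induction, and let $\Delta(\sigma)=\nu^*-\nu(\sigma)$.

A learning algorithm selects a policy in each round, possibly at random. Its regret $R_T$ is the expected sum of the gaps of its first $T$ policies.

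For $m=1$ and $c_i=c$, this is the model of [1]. There, an *action* $a$ is either a pull $(i,\emptyset)$ of value $\mu_i$, or a probe arm and backup arm $(i,j)$ of value $\mathbb E[\max(r_i,\mu_j)]-c$. The best action $a^*$ has value $\nu^*$. Hence $R_T$ is exactly the regret of [1], including the loss from comparing $r_i$ with a wrong reference point.

An arm is *observed* if it is probed or pulled blindly. Let $q_i(\sigma)$ be the probability that $\sigma$ observes arm $i$. Let $q_i(\sigma,z)$ be the probability that $\sigma$ either pulls $i$ blindly or probes $i$ at a state with $y\le z$. Both refer to the true distributions, and

$$q_i(\sigma,z)\le q_i(\sigma),\qquad \sum_i q_i(\sigma)\le m+1. \tag{2}$$

## III. Related Works

### A. Bandits With Probes

Besides (1), it is shown in [1, Theorem 4] that for discrete rewards

$$R_T\le\sum_{i=1}^K\left(\frac{192}{\Delta_{\min,i}}+\frac{96}{\gamma_i}\right)\log T+\frac{2\pi^2K^2}{3}+K. \tag{3}$$

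Here $\Delta_{\min,i}$ is the smallest positive gap of an action containing arm $i$, and $\gamma_i$ measures the separation of $\mu_i$ from the reward support. Multiple probes with Bernoulli rewards are studied in [10]. The works [11], [12] use the best single arm as the benchmark, which is weaker than ours.

### B. Stochastic Probing With Unknown Distributions

With unlimited probes and no blind pulls, one round is Weitzman's Pandora's box problem [13]. Allowing blind pulls makes the offline problem NP-hard [14].

For online Pandora's box, Gatmiry et al. [15] prove an $\Omega(\sqrt{KT})$ lower bound. Liu et al. [5] prove an $\tilde O(\sqrt{KT})$ upper bound, improving on [16]. Similar rates hold for strongly monotone problems [6], [7] and for problems of bounded level-set complexity [8], a class that contains our model. Table II compares these results with ours.

**TABLE II: Comparison with prior work.** Here $\rho$ is the range of the net reward, which is $1+mc$ for $m$ probes of cost $c$.

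| Work | Setting | Gap-independent regret |
|---|---|---|
| [1] | One probe | $O(\sqrt{KT\log T}+K^2)$ |
| [5] | Unlimited probes, no blind pulls | $\tilde O(\sqrt{KT})$ |
| [6] | Strongly monotone problems | $O(\rho\sqrt{KT}\log^{3/2}(KT))$ |
| [7] | Strongly monotone problems | $O(\rho\sqrt{KT}\log^{3/2}T+\rho K\log T)$ |
| [8] | Bounded level-set complexity | $\tilde O(\rho\sqrt{KT})$ |
| This work | Any budget, with or without blind pulls | $70\sqrt{KT}$ |

Our Lemma 1 builds on two earlier ideas. Writing value errors as integrals of tail errors, whose weights telescope, is taken from [5]. Expanding an optimistic value along the true trajectory is standard in reinforcement learning and is used in [8]. The analyses in [5], [6], [8] then bound the harmonic sum $\sum_t \mathbb 1\{i\in o(t)\}/N_i(t)$, which costs a logarithm however tight the confidence intervals are. We avoid this step.

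### C. Minimax Optimal Bandit Algorithms

Our radius and the peeling argument in Lemma 11 are adapted from MOSS [3] and its anytime version [17]. A MOSS-type algorithm for semi-bandits [18] removes $\log T$ at the price of logarithms of the action size. Bonuses inversely proportional to the sample count were used in [19] to control tail risk.

The comparator in Lemma 4 is an analogue of the low-regret, low-variance exploration distribution of [20], although we use it only in the proof. Keeping the bonus of a comparator as a negative term is familiar from adversarial bandits [4]. Our main new step, Lemma 3(b), uses this negative term to cancel the harmonic sum on every sample path.

### D. Cascading Bandits and Probabilistic Triggering

As in [1], our gap-dependent proof uses the reverse amortization of [21]. Frequent observation of the optimal arms is used in [22] to show that errors among them cost only a constant, and we exploit the same effect. Our lower bound combines the change of measure of [4] with small Bernoulli means, as is done for cascading bandits in [23].

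## IV. The MOSS-P Algorithm

The algorithm, *MOSS with Probes*, first pulls each arm once. We number the subsequent rounds $t=1,2,\dots$, so $N_i(1)=1$. Define

$$C(n,t)=\sqrt{\frac1n\log\Big(1+\frac{t}{Kn}\Big)},\qquad C_i(t)=C(N_i(t),t).$$

The function $C$ decreases in $n$, increases in $t$, and satisfies

$$C(n,t)\le\frac{\sqrt{t/K}}{n},\qquad C(n,t/2)\ge \frac{C(n,t)}{\sqrt2}. \tag{4}$$

Unlike the original MOSS radius, it does not vanish when $n$ exceeds $t/K$. Its $1/n$ tail controls the many small errors that accumulate when a policy probes many arms.

Let $\hat\Gamma_{i,t}$ be the empirical distribution of arm $i$ before round $t$, and let $\hat\mu_i(t)$ be its mean. By backward induction on $|S|$, define $W_t(S,y)$ as the largest index of an available move, where the indices are

$$\begin{aligned}
&\text{stop:}&& y,\\
&\text{pull } j \text{ blindly:}&& \hat\mu_j(t)+2C_j(t),\\
&\text{probe } i\text{:}&& 2C_i(t)-c_i+\int W_t\big(S\cup\{i\},\max(y,x)\big)\,\hat\Gamma_{i,t}(dx).
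\end{aligned}\tag{5}$$

**Algorithm 1** MOSS-P

```
Input: costs c_1, ..., c_K, budget m
Pull each arm once
for t = 1, 2, ... do
    (S, y) <- (empty set, 0)
    repeat
        Make the available move with the largest index in (5),
        breaking ties in a fixed order
    until the round ends
    Update the count and empirical distribution of each observed arm
end for
```

For $m=1$, the indices have the same form as those of UCBP. The radius is different, and the reference point is the index of the backup arm.

### A. Analysis of MOSS-P

Let $\sigma_t$ be the policy of round $t$, let $U(t)=W_t(\emptyset,0)$, and let $R'_T=\mathbb E\sum_{t=1}^T\Delta(\sigma_t)$. Gaps are nonnegative and each initial pull has gap at most 1, so

$$R_T\le \min(K,T)+R'_T\le\sqrt{KT}+R'_T. \tag{6}$$

The decision to observe an arm is independent of its current reward. We may therefore assume that the observations of arm $i$ are read in order from an i.i.d. sequence with law $\Gamma_i$. Let $\hat G_{i,n}(z)$ be the fraction of its first $n$ entries that exceed $z$, and put

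$$e_{i,t}(z)=\hat G_{i,N_i(t)}(z)-G_i(z),\qquad M_i=\sum_{t=1}^T\mathbb 1\{i\in o(t)\}.$$

Given the history before round $t$, the event $i\in o(t)$ has probability $q_i(\sigma_t)$. Also, each value of $N_i(t)$ occurs in at most one round with $i\in o(t)$. Hence, if each $h_n\ge0$ is a function of the first $n$ entries of arm $i$,

$$\mathbb E\sum_{t}q_i(\sigma_t)h_{N_i(t)}=\mathbb E\sum_t\mathbb 1\{i\in o(t)\}h_{N_i(t)}\le\sum_{n\ge1}\mathbb E[h_n]. \tag{7}$$

The probabilistic tools used below are given in Appendices A and B.

### B. Regret Decomposition

We first compare $U(t)$ with the true values of policies.

*Lemma 1 (Value Decomposition):* For every round $t$ and every policy $\sigma$,

$$U(t)\ge\nu(\sigma)+2\sum_iq_i(\sigma)C_i(t)-\sum_i\int_0^1q_i(\sigma,z)\,(-e_{i,t}(z))_+\,dz, \tag{8}$$

$$U(t)\le\nu(\sigma_t)+2\sum_iq_i(\sigma_t)C_i(t)+\sum_i\int_0^1q_i(\sigma_t,z)\,(e_{i,t}(z))_+\,dz. \tag{9}$$

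Moreover, for all $z,b\in[0,1]$,

$$\sum_iq_i(\sigma,z)\min\{G_i(z),b\}\le1+b. \tag{10}$$

*Proof:* Maxima and averages of nondecreasing 1-Lipschitz functions have the same two properties. By backward induction, so does $W_t(S,\cdot)$.

Fix the history and run $\sigma$ on fresh rewards. Consider a move that observes arm $i$ at state $(S,y)$. Put $f(x)=W_t(S\cup\{i\},\max(y,x))-c_i$ for a probe, and $f(x)=x$ for a blind pull. Writing $f(x)=f(0)+\int_0^1f'(z)\mathbb 1\{x>z\}dz$, we obtain from (5)

$$W_t(S,y)\ge2C_i(t)+\int f\,d\hat\Gamma_{i,t}=2C_i(t)+\int f\,d\Gamma_i+\int_0^1f'(z)e_{i,t}(z)\,dz.$$

For a stop we have $W_t(S,y)\ge y$. Sum these inequalities over the moves of $\sigma$ and take expectations. The values of the intermediate states cancel, which leaves

$$U(t)\ge\nu(\sigma)+2\sum_iq_i(\sigma)C_i(t)+\mathbb E\sum_{\text{observing moves}}\int_0^1f'(z)e_{i,t}(z)\,dz.$$

Equality holds for $\sigma=\sigma_t$, since $\sigma_t$ always makes a move of largest index. Almost everywhere $0\le f'\le1$, and for a probe $f'(z)=0$ when $z<y$. This gives (8) and (9).

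For (10), consider the events "arm $i$ is probed at a state with $y\le z$, and $r_i>z$." They are disjoint, because $y>z$ after any of them occurs. Since $r_i$ is independent of the moves before its probe, probes contribute at most 1 to the left side of (10). There is at most one blind pull, so blind pulls contribute at most $b$. □

Let $\mathcal Q\subset\mathbb R^{K+1}$ be the closed convex hull of the vectors $(\nu(\sigma),q_1(\sigma),\dots,q_K(\sigma))$ over all policies. This set is compact and nonrandom. For $q\in[0,1]$, define the *net bonus*

$$B_i(q)=\sum_{t=1}^T\big(2\cdot\mathbb 1\{i\in o(t)\}-q\big)\,C_i(t).$$

*Lemma 2 (Regret Decomposition):* For every $(\nu,q_1,\dots,q_K)\in\mathcal Q$,

$$R'_T\le T(\nu^*-\nu)+\kappa\sqrt{KT}+\sum_i\mathbb E[B_i(q_i)],$$

where $\kappa=20\sqrt2+2$. If $m=1$, one can take $\kappa=8\sqrt2+2$.

*Proof:* Let $\xi_{i,t}(z)=\sup_{n}(G_i(z)-\hat G_{i,n}(z)-C(n,t))_+$. Then $(-e_{i,t}(z))_+\le C_i(t)+\xi_{i,t}(z)$, and Lemma 11 gives

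$$\mathbb E[\xi_{i,t}(z)]\le8\sqrt{2K/t}\,\min\{G_i(z),1/4\}.$$

For a fixed policy, the weights $q_i(\sigma,z)$ are nonrandom. Thus (8), (2), and (10) with $b=1/4$ give

$$\mathbb E[U(t)]\ge\nu(\sigma)+\sum_iq_i(\sigma)\mathbb E[C_i(t)]-\tfrac54\cdot8\sqrt{2K/t}.$$

If $m=1$, then (2) lets us replace $5/4$ by $1/2$. The inequality is affine in $(\nu(\sigma),q(\sigma))$, so it extends to all of $\mathcal Q$. Since $\sum_{t\le T}t^{-1/2}\le2\sqrt T$,

$$\sum_{t\le T}\mathbb E[U(t)]\ge T\nu+\sum_iq_i\sum_{t\le T}\mathbb E[C_i(t)]-(\kappa-2)\sqrt{KT}. \tag{11}$$

For the other direction, let $\eta=\frac12\sqrt{K/T}$ and use $(e_{i,t})_+\le\eta G_i+(e_{i,t}-\eta G_i)_+$ in (9). By (10) with $b=1$, the first part contributes at most $2\eta$ per round. For the second part, (7) and Fact 10 give, for all $i$ and $z$,

$$\mathbb E\sum_tq_i(\sigma_t)\big(e_{i,t}(z)-\eta G_i(z)\big)_+\le\sum_{n\ge1}\mathbb E\big(\hat G_{i,n}(z)-(1+\eta)G_i(z)\big)_+\le\frac1{2\eta}.$$

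(If $G_i(z)=0$, all terms vanish.) Since $2\eta T+K/(2\eta)=2\sqrt{KT}$,

$$\sum_{t\le T}\mathbb E[U(t)]\le T\nu^*-R'_T+2\,\mathbb E\sum_{t\le T}\sum_{i\in o(t)}C_i(t)+2\sqrt{KT}.$$

Comparing this with (11) proves the lemma. □

*Lemma 3 (Net Bonus):* On every sample path:

a) $\sum_iB_i(0)\le4\sqrt\pi\,(m+1)^{1/4}\sqrt{KT}$.

b) For every arm $i$ and every $q\in(0,1]$, $\;B_i(q)\le4\sqrt{6M_i/(qK)}$.

*Proof:* Let $\tau_1<\dots<\tau_{M_i}$ be the rounds $t\le T$ in which arm $i$ is observed. Then $N_i(\tau_n)=n$, and $N_i(t)\le n$ for $t\le\tau_n$.

a) Let $s=T/K$. We substitute $x=su^2$ and use the Cauchy–Schwarz inequality with $\int_0^\infty\log(1+u^{-2})du=\pi$:

$$B_i(0)\le2\int_0^{M_i}C(x,T)\,dx=4\sqrt s\int_0^{\sqrt{M_i/s}}\sqrt{\log(1+u^{-2})}\,du\le4\sqrt{\pi s}\,(M_i/s)^{1/4}.$$

Now sum over $i$, using Jensen's inequality and $\sum_iM_i\le(m+1)T$.

b) Call observation $n$ *late* if $\tau_n>6n/q$. By (4), the other observations satisfy

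$$2\sum_{n\text{ not late}}C(n,\tau_n)\le2\sum_{n=1}^{M_i}\sqrt{\frac6{qKn}}\le4\sqrt{\frac{6M_i}{qK}}.$$

It remains to show that the negative part of $B_i(q)$ pays for the late observations. To each late $n$, assign the interval

$$I_n=\Big(\frac{\tau_n}2+\frac{3(n-1)}q,\ \frac{\tau_n}2+\frac{3n}q\Big]\subset\Big(\frac{\tau_n}{2},\tau_n\Big).$$

These intervals have length $3/q$, and they are disjoint because $\tau_n$ increases with $n$. If $x\in I_n$, the round $\lceil x\rceil$ lies in $(\tau_n/2,\tau_n]$. By monotonicity and (4),

$$C_i(\lceil x\rceil)\ge C(n,\tau_n/2)\ge C(n,\tau_n)/\sqrt2.$$

Therefore

$$q\sum_{t=1}^TC_i(t)=q\int_0^TC_i(\lceil x\rceil)\,dx\ge\frac3{\sqrt2}\sum_{n\text{ late}}C(n,\tau_n)\ge2\sum_{n\text{ late}}C(n,\tau_n).\qquad\square$$

Part (b) is useful only when $q$ is not too small, but an optimal policy may never observe some arms. We therefore apply Lemma 2 to a nearly optimal mixture that observes every arm.

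*Lemma 4 (Comparator):* For every $\lambda>0$, there is $(\bar\nu,\bar q)\in\mathcal Q$ with all $\bar q_i>0$ such that $\nu^*-\bar\nu\le\lambda K$ and

$$\sum_i\frac{q_i(\sigma)}{\bar q_i}\le K+\frac{\Delta(\sigma)}\lambda\quad\text{for every policy }\sigma.$$

*Proof:* The uniform mixture of the $K$ direct pulls has all $q_i>0$. Hence $\nu+\lambda\sum_i\log q_i$ attains its maximum over $\mathcal Q$ at a point $(\bar\nu,\bar q)$ with all $\bar q_i>0$. The derivative at this point in the direction of $(\nu(\sigma),q(\sigma))$ is nonpositive:

$$\nu(\sigma)-\bar\nu+\lambda\sum_i\frac{q_i(\sigma)}{\bar q_i}-\lambda K\le0.$$

Taking $\sigma$ optimal gives the first claim. Using $\bar\nu\le\nu^*$ gives the second. □

### C. Gap-Independent Expected Regret Upper Bound

*Theorem 5 (Gap-Independent Upper Bound):* For all $K$, $m$, and $T$, all costs $c_i\ge0$, and all reward distributions on $[0,1]$, MOSS-P satisfies

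$$R_T\le70\sqrt{KT}.$$

If $m=1$, then $R_T\le23\sqrt{KT}$.

*Proof:* Take the comparator of Lemma 4 with $\lambda=10/\sqrt{KT}$. Since $\bar q$ is nonrandom,

$$\mathbb E\sum_i\frac{M_i}{\bar q_i}=\mathbb E\sum_{t\le T}\sum_i\frac{q_i(\sigma_t)}{\bar q_i}\le KT+\frac{R'_T}\lambda.$$

By Lemma 3(b) and the Cauchy–Schwarz and Jensen inequalities,

$$\sum_i\mathbb E[B_i(\bar q_i)]\le4\sqrt6\;\mathbb E\sqrt{\sum_i\frac{M_i}{\bar q_i}}\le4\sqrt6\sqrt{KT+\frac{R'_T}\lambda}.$$

Write $R'_T=x\sqrt{KT}$, which is finite because gaps are bounded. Lemma 2 and the inequality $\sqrt u\le1.4+u/5.6$ give

$$x\le10+(20\sqrt2+2)+4\sqrt6\sqrt{1+x/10}\le55.8+0.175x.$$

Hence

$$R'_T\le68\sqrt{KT}, \tag{12}$$

and (6) gives the first claim.

For $m=1$, apply Lemma 2 to an optimal policy and use $B_i(q)\le B_i(0)$. By Lemma 3(a) and (6),

$$R_T\le\big(1+8\sqrt2+2+4\sqrt\pi\,2^{1/4}\big)\sqrt{KT}\le23\sqrt{KT}.\qquad\square$$

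### D. Gap-Dependent Expected Regret Upper Bound

Suppose that every $\Gamma_i$ has finite support. Then $(\nu(\sigma),q(\sigma))$ takes finitely many values. Let $\mathcal O$ be the set of arms that some optimal policy observes with positive probability.

Let $\Sigma$ be the set of policies in which the arm pulled blindly, when there is one, is determined by the probed set $S$. Every $\sigma_t$ belongs to $\Sigma$. For $i\notin\mathcal O$, define

$$\delta_i=\min\{\Delta(\sigma):\sigma\in\Sigma,\ q_i(\sigma)>0\}>0.$$

*Theorem 6 (Gap-Dependent Upper Bound):* For finitely supported rewards, there is a finite $A$, depending on the instance but not on $T$, such that MOSS-P satisfies

$$R_T\le\sum_{i\notin\mathcal O}\frac{20(m+1)\log(1+T/K)}{\delta_i}+A.$$

In the setting of [1], where $m=1$ and the optimal action $a^*$ is unique, this implies

$$R_T\le\sum_{i\notin a^*}\frac{40\log(1+T/K)}{\Delta_{\min,i}}+A. \tag{13}$$

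The proof is in Appendix C. It uses the negative part of the net bonus to show that the arms in $\mathcal O$ are observed often enough to cause only bounded regret.

### E. Lower Bound on Expected Regret

*Theorem 7 (Lower Bound):* Let $T\ge K\ge3$, and let every probe cost $c\ge0$. Suppose that $m<K/2$ or $c\ge1/K$. Then for every learning algorithm there are reward distributions, each supported on at most two points, for which

$$R_T\ge\sqrt{KT}/35000.$$

The proof is in Appendix D.

### F. Discussion of the Results

Under the conditions of Theorem 7, the minimax regret is $\Theta(\sqrt{KT})$, with constants independent of $m$ and $c$. This covers the model of [1] for every cost and all $T\ge K\ge3$. Some restriction on $(m,c)$ is necessary, since for $m=K$ probing every arm has regret at most $cKT$.

Compared with (3), the coefficient of $\log T$ in (13) has a smaller constant, omits the arms of $a^*$, and does not involve the $\gamma_i$. The improvement concerns this coefficient only, as $A$ may exceed the additive term in (3).

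The recursion (5) takes time polynomial in $K^m$ and $t$, so MOSS-P is efficient for every fixed $m$. For unbounded $m$, the guarantee is statistical, since planning is NP-hard even with known distributions [14].

## V. Extension to Constrained Probing

The budget can be replaced by a general rule. For each $S\subseteq[K]$, let $\mathcal P(S),\mathcal B(S)\subseteq[K]\setminus S$ be the sets of arms that may be probed and pulled blindly, respectively, after $S$ has been probed. Stopping is always allowed. This includes matroid and knapsack constraints on the probed set, as well as arms that must be inspected before use.

Assume that every arm $i$ either lies in $\mathcal B(\emptyset)$, or lies in $\mathcal P(\emptyset)$ and has $c_i\le1$. MOSS-P initializes each arm with such a move and then maximizes (5) over the permitted moves.

*Corollary 8:* Under every such rule, MOSS-P has regret at most $70\sqrt{KT}$ against the best permitted policy, for any measurable tie-breaking.

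*Proof:* The permitted moves do not depend on $y$, so $W_t(S,\cdot)$ is still nondecreasing and 1-Lipschitz. The proofs of Lemmas 1, 2, and 3(b) therefore apply unchanged, with $\kappa=20\sqrt2+2$. In Lemma 4, use the uniform mixture of the initialization policies. Thus (12) holds. Each initialization round has gap at most 2, which adds at most $2\min(K,T)\le2\sqrt{KT}$. □

Pandora's box is the case $\mathcal P(S)=[K]\setminus S$ and $\mathcal B(S)=\emptyset$. Here MOSS-P runs in polynomial time. It first probes the arms whose net cost $c_i-2C_i(t)$ is nonpositive, and then follows Weitzman's rule [13] for the empirical distributions and net costs. Corollary 8 removes the logarithmic factors from the bound of [5] and matches the $\Omega(\sqrt{KT})$ lower bound of [15].

## VI. Concluding Remarks

We have shown that bandits with costly probes admit the same worst-case regret rate as ordinary bandits, for any number of probes, and that one algorithm attains this rate together with logarithmic regret on discrete instances. Our results do not determine the exact rate when $m\ge K/2$ and $c<1/K$. They also do not show whether the factor $m+1$ in Theorem 6 can be removed while keeping Theorem 5, or whether approximate planning suffices.

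## Appendix A
## Preliminaries

In Appendices A and B, $\hat p_n$ is the mean of the first $n$ terms of an i.i.d. Bernoulli($p$) sequence, and $v=\min\{p,1/4\}$.

*Fact 9 (Maximal Inequality):* For $p>0$ and $x>0$,

$$\mathbb P\Big(\max_{n\le N}n(p-\hat p_n)\ge x\Big)\le e^{-x^2/(2vN)}.$$

*Proof:* Let $Z$ be Bernoulli($p$) and $\theta\ge0$. Hoeffding's lemma gives $\mathbb Ee^{\theta(p-Z)}\le e^{\theta^2/8}$. Also, $\mathbb Ee^{\theta(p-Z)}\le e^{p(\theta-1+e^{-\theta})}\le e^{p\theta^2/2}$. Thus $\mathbb Ee^{\theta(p-Z)}\le e^{v\theta^2/2}$. Apply Doob's maximal inequality with $\theta=x/(vN)$. □

*Fact 10 (Spitzer [24], Kingman [25]):* Let $X_n$ be a random walk with $X_0=0$ and bounded i.i.d. increments of mean $-\epsilon<0$ and variance $V$. Then

$$\sum_{n\ge1}\frac{\mathbb E(X_n)_+}n=\mathbb E\sup_{n\ge0}X_n\le\frac V{2\epsilon}.$$

The equality is from [24] and the inequality is from [25]. In particular, for every $\epsilon>0$,

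$$\sum_{n\ge1}\mathbb E(\hat p_n-p-\epsilon)_+\le\frac p{2\epsilon}.$$

## Appendix B
## Underestimation of Tail Probabilities

The first bound below is linear in $v$. This is what allows it to be summed over any number of probes by (10).

*Lemma 11:* For all $t\ge1$ and $\epsilon>0$,

$$\mathbb E\sup_{n}\big(p-\hat p_n-C(n,t)\big)_+\le8v\sqrt{2K/t},$$

$$\mathbb E\sup_n\big(p-\hat p_n-2C(n,t)-\epsilon\big)_+\le\frac{K^2}{t^2\epsilon^3}.$$

*Proof:* Assume $p>0$, as otherwise both left sides vanish. Let $s=t/K$. For $a\in\{1,2\}$ and $u>0$, let $E_a(u)$ be the event that $p-\hat p_n>u+\sqrt a\,C(n,t)$ for some $n$.

Suppose this inequality holds for some $n\in[x,2x)$, where $x=2^j$. Since $n\log(1+s/n)$ increases with $n$,

$$n(p-\hat p_n)\ge xu+\sqrt{ax\log(1+s/x)}.$$

Put $w_j=xu^2/(4v)$. By Fact 9, this has probability at most

$$e^{-w_j}(1+s/x)^{-a/(4v)}\le e^{-w_j}\Big(\frac{4vx}s\Big)^a=\Big(\frac{16v^2}{su^2}\Big)^aw_j^ae^{-w_j}.$$

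Here we used Bernoulli's inequality $(1+s/x)^{1/(4v)}\ge1+s/(4vx)$, which holds because $4v\le1$.

Since $we^{-w}\le2\int_{w/2}^we^{-r}dr$ and $w_{j+1}=2w_j$, we have $\sum_jw_je^{-w_j}\le2$. Applying this to the sequence $w_j/2$ and using $w^2e^{-w}\le\frac4e\cdot\frac w2e^{-w/2}$ gives $\sum_jw_j^2e^{-w_j}\le3$. Hence

$$\mathbb P(E_1(u))\le\frac{32v^2}{su^2},\qquad\mathbb P(E_2(u))\le\frac3{s^2u^4}.$$

The first claim follows from $\int_0^\infty\min\{1,32v^2/(su^2)\}du=8v\sqrt{2/s}$. The second follows by integrating $\mathbb P(E_2(u))$ over $u>\epsilon$, since $2\ge\sqrt2$. □

## Appendix C
## Proof of Theorem 6

If no policy has a positive gap, there is nothing to prove. Otherwise, let $\Delta_0$ be the smallest positive gap and set $\epsilon=\Delta_0/(30(m+1))$.

*1) Arms in $\mathcal O$.* Fix $i\in\mathcal O$ and apply Lemma 2 to an optimal policy with $q_i(\sigma)>0$. We have $R'_T\ge0$ and $B_j(q)=B_j(0)-q\sum_{t\le T}C_j(t)$. Lemma 3(a) therefore gives a constant $A_1$ such that

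$$\mathbb E\sum_{t\le T}C_i(t)\le A_1\sqrt T\quad\text{for all }T.$$

Let $\tau_n$ be the round in which arm $i$ is observed with $N_i=n$, or $\infty$ if there is none. Let $t_n$ be the smallest integer $t$ with $2C(n,t)>\epsilon$. Then $t_n>Kn(e^{n\epsilon^2/4}-1)$.

If $\tau_n\ge t_n$, then (4) gives $C_i(t)\ge C(n,t_n/2)\ge\epsilon/3$ for all rounds $t\in[t_n/2,t_n]$. Hence $\sum_{t\le t_n}C_i(t)\ge\epsilon t_n/6$. By Markov's inequality,

$$\sum_n\mathbb P(\tau_n\ge t_n)\le\sum_n\frac{6A_1}{\epsilon\sqrt{t_n}}<\infty.$$

Thus the expected number of rounds with $i\in o(t)$ and $2C_i(t)>\epsilon$ is finite.

Call round $t$ *exceptional* if some $i\in\mathcal O$ has $q_i(\sigma_t)>0$ and $2C_i(t)>\epsilon$. The positive values of $q_i(\sigma)$ are bounded away from zero. The expected number of exceptional rounds is therefore finite, and so is their total regret.

*2) Estimation errors.* Define

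$$Y_t=\sum_i\int_0^1\big(-e_{i,t}(z)-2C_i(t)-\epsilon\big)_+dz+\sum_iq_i(\sigma_t)\int_0^1\big(e_{i,t}(z)-\epsilon\big)_+dz.$$

By Lemma 11, (7), and Fact 10,

$$\sum_{t\ge1}\mathbb E[Y_t]\le\sum_{t\ge1}\frac{K^3}{t^2\epsilon^3}+\frac K{2\epsilon}<\infty.$$

*3) Remaining rounds.* Consider a nonexceptional round with $\Delta(\sigma_t)>0$. Combining (8) for an optimal policy with (9) and (2) gives

$$\Delta(\sigma_t)\le3(m+1)\epsilon+Y_t+\sum_{i\notin\mathcal O}2q_i(\sigma_t)C_i(t).$$

The first term on the right is at most $0.1\Delta(\sigma_t)$. Let $x_i=0.45\,\delta_i/(m+1)$. By (2) and the definition of $\delta_i$, we have $\sum_{i\notin\mathcal O}q_i(\sigma_t)x_i\le0.45\Delta(\sigma_t)$. Subtracting these two quantities gives

$$0.45\,\Delta(\sigma_t)\le Y_t+\sum_{i\notin\mathcal O}q_i(\sigma_t)\big(2C_i(t)-x_i\big)_+.$$

Let $\ell=\log(1+T/K)$, so that $C(n,t)\le\sqrt{\ell/n}$ for $t\le T$. By (7), the expected sum over $t\le T$ of the term of arm $i$ is at most

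$$\sum_{n\ge1}\big(2\sqrt{\ell/n}-x_i\big)_+\le\int_0^\infty\big(2\sqrt{\ell/u}-x_i\big)_+du=\frac{4\ell}{x_i}.$$

Since $4/0.45^2<20$ and initialization costs at most $K$, the first claim follows.

*4) One probe.* Every arm of $a^*$ lies in $\mathcal O$. This is clear for its first arm. If $a^*=(h,j)$ and $\mathbb P(r_h\le\mu_j)=0$, then $a^*$ has value $\mu_h-c\le\mu_h$, which contradicts uniqueness. Hence the backup arm lies in $\mathcal O$ too.

Let $i\notin\mathcal O$, and let $\sigma\in\Sigma$ have $q_i(\sigma)>0$. This policy uses only the arms of a single action $a$, and its value is at most that of $a$. Since $i\in a$ and $i\notin a^*$, we have $a\ne a^*$. Thus $\delta_i\ge\Delta_{\min,i}$, which gives (13). □

## Appendix D
## Proof of Theorem 7

*1) Instances.* Choose parameters from the following table, with $L=\lfloor(K-1)/k\rfloor$, $\epsilon=\frac1{120}\sqrt{L/(kT)}$, and $p_1=p_0+\epsilon$.

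| Case | Cost | $k$ | $p_0$ | $h$ | Reward of arm $K$ |
|---|---|---|---|---|---|
| (a) | $c\le\frac1{8m}$ | $m$ | $\frac1{4m}$ | $1$ | $\frac12$ |
| (b) | $\frac1{8m}<c\le\frac18$ | $\lfloor\frac1{8c}\rfloor$ | $2c-\frac\epsilon2$ | $1$ | $\frac12$ |
| (c) | $c>\frac18$ | $1$ | $\frac14$ | $\frac18$ | $0$ |

In all cases $1\le k\le m$, and the hypotheses imply $2k<K$. Hence $L\ge2$ and $4K/9\le kL\le K$. Since $T\ge K$, we have $\epsilon\le1/(120k)$, so $p_0>0$ and $1/(8k)\le p_1\le1/(2k)$. Consequently,

$$(1-p_1)^k\ge\frac12,\qquad \mathrm{kl}(p_0,p_1)\le\frac{\epsilon^2}{p_1(1-p_1)}\le16k\epsilon^2, \tag{14}$$

where $\mathrm{kl}$ is the Bernoulli Kullback–Leibler divergence.

Form $k$ disjoint groups of $L$ arms in $[K-1]$. Independently, each group has no *good* arm with probability $3/4$, and otherwise has one uniformly chosen good arm. Let $H$ be the set of good arms, and call the other arms in $[K-1]$ *bad*. Good arms have reward $h\cdot\mathrm{Bernoulli}(p_1)$, and bad arms have reward $h\cdot\mathrm{Bernoulli}(p_0)$.

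*2) Gaps.* We show that each policy $\sigma$ determines a set $J(\sigma)$ of at most $k$ arms, not depending on $H$, such that

$$\Delta(\sigma)\ge\frac\epsilon8\,|H\setminus J(\sigma)|. \tag{15}$$

In case (c), let $J(\sigma)=\{j\}$ if $\sigma$ pulls $j$ without probing, and let $J(\sigma)=\emptyset$ otherwise. A policy that probes has negative value. So if there is a good arm outside $J(\sigma)$, then $\nu(\sigma)\le p_0/8$ while $\nu^*\ge p_1/8$. This proves (15).

In cases (a) and (b), let $i_1,\dots,i_l$ be the arms in $[K-1]$ that $\sigma$ probes, in order, when all of them return 0. Let $J=J(\sigma)$ consist of the first $\min(k,l)$ entries of this list, and put $P_j=\prod_{u\le j}(1-\mu_{i_u})$. If all listed arms return 0, the expected final reward is at most $1/2$. Hence

$$\nu(\sigma)\le F(i_1,\dots,i_l):=1-\frac{P_l}2-c\sum_{j=1}^lP_{j-1}=\frac12+\sum_{j=1}^lP_{j-1}\Big(\frac{\mu_{i_j}}2-c\Big). \tag{16}$$

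For every list of length at most $m$, we have $F\le\nu^*$. Indeed, $F$ is the value of probing the list until a 1 appears and pulling arm $K$ if none does.

In case (a), every term of the last sum in (16) is nonnegative. There are at least $k$ bad arms, so we can append bad arms until the list has length $k$ without decreasing $F$. The list then contains at least $|H\setminus J|$ bad arms. Replace them one at a time by the missing good arms. By (14), each replacement decreases $P_k$ by at least $\epsilon/2$, and it does not increase the cost term. It thus increases $F$ by at least $\epsilon/4$, which proves (15).

In case (b), the factor $\mu_i/2-c$ equals $\epsilon/4$ for good arms and $-\epsilon/4$ for bad arms. Suppose the list contains $g$ good arms, and compare it with a list consisting of $H$ alone. The $j$th good arm of the first list has weight at most $(1-p_1)^{j-1}$ in (16), which is the weight of the $j$th entry of the second. By (14), the first $k$ positions of any list have weight at least $1/2$. Hence

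$$\Delta(\sigma)\ge\frac\epsilon8\big(|H|-g+|J\setminus H|\big).$$

If $l\le k$, then $|H|-g=|H\setminus J|$. If $l>k$, then $|J\setminus H|=k-|J\cap H|\ge|H\setminus J|$. This proves (15).

*3) Number of observations.* Every policy satisfies

$$\sum_iq_i(\sigma)\le17k\,(1+\Delta(\sigma)).$$

In case (a), this follows from (2). In the other cases, the expected number of probes is at most $(1-\nu(\sigma))/c\le(1+\Delta(\sigma))/c$. Moreover $1/c\le16k$, and there is at most one blind pull.

Fix an algorithm with policies $\sigma_1,\dots,\sigma_T$, and let $M_i$ be its number of observations of arm $i$. From now on, $\mathbb P$ and $\mathbb E$ include the randomness of $H$. Let $\bar R$ be the regret averaged over $H$. If $\bar R>T$, the theorem holds. Otherwise, $\sum_i\mathbb E[M_i]\le34kT$.

*4) Change of measure.* For each of the $kL$ grouped arms $i$, let $\mathbb P_i$ be the law of the interaction given $i\in H$. Let $\mathbb Q_i$ be its law given that the group of $i$ has no good arm, so that $\mathbb Q_i\le\frac43\mathbb P$.

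Conditionally on the other groups and on the algorithm's randomness, these two environments differ only in arm $i$. The chain rule for divergence and (14) give

$$D_{KL}(\mathbb Q_i\|\mathbb P_i)\le\tfrac43\,\mathbb E[M_i]\cdot16k\epsilon^2.$$

By the Pinsker and Jensen inequalities, the total variation distance between $\mathbb Q_i$ and $\mathbb P_i$, averaged over the grouped arms, is at most

$$\sqrt{\frac12\cdot\frac43\cdot\frac{34T}L\cdot16k\epsilon^2}<\frac16.$$

Also, $\sum_i\mathbb Q_i(i\in J(\sigma_t))\le\frac43\mathbb E|J(\sigma_t)|\le\frac43k$. Since $L\ge2$, every round satisfies

$$\mathbb E|H\setminus J(\sigma_t)|=\frac1{4L}\sum_i\mathbb P_i\big(i\notin J(\sigma_t)\big)\ge\frac1{4L}\Big(kL-\frac{4k}3-\frac{kL}6\Big)\ge\frac k{24}.$$

By (15),

$$\bar R\ge\frac{T\epsilon k}{192}=\frac{\sqrt{kLT}}{23040}\ge\frac{\sqrt{KT}}{34560}.$$

Some choice of $H$ has regret at least $\bar R$. □
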